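# Inference using coupled noisy degrees: The exact uniform error of the differentially private β-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karwa and Slavković showed that the parameters of the β-model can be estimated under edge differential privacy with uniform error $O(\sqrt{\log n/n})$, provided that they are bounded and that $\varepsilon$ is at least of order $(\log n)^{-1/2}$. We determine the optimal uniform error exactly, for dense and sparse networks and for every $\varepsilon$ at which this error vanishes. If $r$ is the optimal error without privacy, then the optimal private error is asymptotically $r$ when $\varepsilon\ge r$, and $(r^2+\varepsilon^2)/(2\varepsilon)$ when $\varepsilon<r$. The lower bound covers all private estimators and holds locally at every parameter. We attain it with a new mechanism, in which the graph itself couples the noise added to different degrees. No processing of the usual Laplace release is optimal in general: at best it matches what the new mechanism achieves with half the privacy budget.

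## 1. Introduction and motivation

The β-model gives each node of a network one parameter, and its sufficient statistic is the degree sequence. An analyst who ranks nodes, reports simultaneous intervals or generates synthetic graphs needs all $n$ estimates to be accurate at once. The natural loss is therefore $\|\hat\beta-\beta\|_\infty$. Chatterjee, Diaconis and Sly (2011) proved that the maximum likelihood estimator is consistent in this loss, and Yan and Xu (2013) proved its asymptotic normality. For nonprivate minimax rates, see Nandy and Bhattacharya (2024) and, in sparse networks, Feng, Jin, Tian and Yan (2026).

When the edges are confidential, Karwa and Slavković (2016) proposed adding discrete Laplace noise to the degrees and projecting onto the graphical sequences. Their main results assume $\|\beta\|_\infty\le L$ and $\varepsilon=\Omega(1/\sqrt{\log n})$. Their Theorem 3 gives
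$$
\mathbb P\Big(\|\hat\beta-\beta\|_\infty\le C(L)\sqrt{\log n/n}\Big)\ge 1-C(L)n^{-2}, \tag{1.1}
$$
and their Theorem 4 gives asymptotic normality of finitely many coordinates.

Later work widened the range of models and privacy levels. Fan, Zhang and Yan (2020) allowed weighted edges and growing parameters. Yan (2021) treated directed graphs without the projection step, with uniform error $O_P((1+\varepsilon^{-1})\sqrt{\log n/n})$ for bounded parameters. Chang et al. (2024) randomized individual edges and obtained uniform consistency for $\varepsilon\gg n^{-1/3}\log^{1/6}n$. The closest optimality result is due to Mandal and Nandy (2026), who showed that the average squared error under central $(\varepsilon,\delta)$-privacy is $\max\{n^{-1},(n\varepsilon)^{-2}\}$ up to logarithmic factors. Cai, Chakraborty and Wang (2026) found optimal rates for the related problem of private ranking.

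These results concern orders of magnitude. They do not identify the best constant in (1.1) or the budget at which privacy starts to cost accuracy. Nor do they show whether the Laplace mechanism spends its budget well. Our contributions are as follows.

1. In Theorems 1 and 2, we construct an $\varepsilon$-edge differentially private estimator whose uniform error is at most $(1+o(1))r_\varepsilon$, for an explicit radius $r_\varepsilon$. Expected degrees may have any order $N$ with $N\min(\varepsilon,1)\gg\log n$.

2. In Theorem 3, we show that no private estimator improves on $r_\varepsilon$, even on a shrinking neighborhood of a given parameter. In particular, the best constant in the error bound (1.1) is $2\sqrt6\cosh L$. It is attainable exactly when $\varepsilon\ge(1-o(1))\,2\sqrt6\cosh L\,\sqrt{\log n/n}$.

3. In Theorem 4, we show that the same estimator is asymptotically normal with the nonprivate variance.

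4. In Theorem 5, we show that every estimator computed from the Laplace release has error at least $(1-o(1))r_{\varepsilon/2}$. This can be twice the optimum.

An edge contributes to two degrees, so the Laplace mechanism gives each node a budget of $\varepsilon/2$. Uniform error, however, is decided by the few nodes with unusually large noise. Our mechanism gives those nodes almost the whole budget, and counts an edge between two of them only once.

Section 2 introduces the model and the radius $r_\varepsilon$, and Section 3 the privacy framework. Section 4 contains the mechanism and the main results. Section 5 compares them with the Laplace mechanism, and Section 6 discusses open questions. All proofs are in Section 7.

## 2. Uniform estimation in the β-model

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Graphs are simple and undirected, on nodes $1,\dots,n$. A graph $G$ has adjacency matrix $A$ and degree sequence $d$. The number of pairs on which $G$ and $G'$ differ is $\operatorname{dist}(G,G')$.

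### 2.1. The model

Let $p(t)=e^t/(1+e^t)$. Under $\mathbb P_\beta$, the variables $A_{ij}$, $i<j$, are independent Bernoulli with means $p_{ij}=p(\beta_i+\beta_j)$. Put
$$
v_{ij}=p_{ij}(1-p_{ij}),\qquad \mu_i=\sum_{j\ne i}p_{ij},\qquad v_i=\sum_{j\ne i}v_{ij}.
$$
The matrix $V$ with diagonal entries $v_i$ and off-diagonal entries $v_{ij}$ is both the covariance of $d$ and the Jacobian of $\mu(\beta)$.

Fix $L>0$, let $\kappa_n\le0$ be any sequence, and set
$$
\Theta_n=\{\beta:\max_i|\beta_i-\kappa_n|\le L\},\qquad N=ne^{2\kappa_n}.
$$
On $\Theta_n$ we have $p_{ij}\asymp v_{ij}\asymp N/n$. The setting of (1.1) is $\kappa_n=0$, while $\kappa_n\to-\infty$ gives sparse graphs. Throughout, $\varepsilon=\varepsilon_n$ satisfies
$$
N\min(\varepsilon,1)/\log n\to\infty. \tag{2.1}
$$

### 2.2. The critical radius

Fix $a\ge0$. We study error bounds that fail with probability $o(n^{-a})$, so (1.1) corresponds to $a=2$.

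**Definition 1 (Critical radius).** Let $r_\infty=r_\infty(\beta)>0$ solve $\sum_i e^{-v_ir_\infty^2/2}=n^{-a}$, and put
$$
r_\varepsilon(\beta)=\begin{cases}r_\infty,&\varepsilon\ge r_\infty,\\[1mm] \dfrac{r_\infty^2+\varepsilon^2}{2\varepsilon},&\varepsilon<r_\infty.\end{cases}
$$

Equivalently, $I_\varepsilon(r_\varepsilon)=\tau$, where $\tau=r_\infty^2/2$ and $I_\varepsilon$ is Huber's function
$$
I_\varepsilon(r)=\int_0^r\min(s,\varepsilon)\,ds=\max_{0\le\theta\le\varepsilon}(\theta r-\theta^2/2).
$$
Since $v_i\asymp N$, the definition gives
$$
v_i\tau\asymp\log n,\qquad r_\varepsilon\asymp R_0/N,\qquad\text{where } R_0=\sqrt{N\log n}+\varepsilon^{-1}\log n. \tag{2.2}
$$
Thus (2.1) says precisely that $r_\varepsilon\to0$.

## 3. Edge differential privacy

**Definition 2 (Dwork et al., 2006; Nissim, Raskhodnikova and Smith, 2007).** A mechanism $Q$ is $(\varepsilon,\delta)$-edge differentially private if
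$$
Q(S\mid G)\le e^\varepsilon Q(S\mid G')+\delta
$$
for every event $S$ whenever $\operatorname{dist}(G,G')=1$. When $\delta=0$, we call $Q$ $\varepsilon$-private.

We use two standard facts. Post-processing preserves privacy, and the privacy losses that successive releases incur on a given edge add up.

The next procedure serves as a subroutine. Its first step is the $\varepsilon'$-private release of Karwa and Slavković (2016). Its second step omits the projection, as in Yan (2021).

> **Algorithm 1.** *Input:* a graph and a budget $\varepsilon'$. *Output:* an estimate of its parameters.
> 1. Let $z=d+\zeta$, where the $\zeta_i$ are independent and $\mathbb P(\zeta_i=k)\propto e^{-\varepsilon'|k|/2}$ for $k\in\mathbb Z$.
> 2. Return the solution of $\mu(\beta)=z$, or $0$ if there is none.

## 4. Estimating the parameters using coupled noisy degrees

We spend a small fraction of the node pairs on a pilot estimate. We then release the degrees in the remaining pairs with coupled noise, and refit each parameter separately. Nodewise refinement of a pilot is a familiar route to sharp error exponents; see Gao et al. (2017). The new ingredient is the release.

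### 4.1. A coupled noise distribution

Let $T,\Lambda,\lambda>0$. For $x\in\mathbb R^n$ and a symmetric matrix $B$ with zero diagonal, define
$$
F(x,B)=\max_{u\in[0,1]^n}\Big\{\langle u,x\rangle-\frac12u^\top Bu-T\sum_iu_i-\frac\Lambda2|u|^2\Big\}, \tag{4.1}
$$
and put
$$
H(x,B)=F(x,B)+F(-x,-B),\qquad Z(B)=\int e^{-\lambda H(x,B)}dx,\qquad f_B(x)=\frac{e^{-\lambda H(x,B)}}{Z(B)}.
$$
The integral is finite because $H(x,B)\ge\|x\|_\infty-T-\Lambda/2$. We use the same notation in dimension $n-1$.

The reason for (4.1) is the following. Suppose that $x=d-z$, and that $B$ is the adjacency matrix minus a fixed matrix. Adding the edge $ij$ then raises the objective by
$$
u_i+u_j-u_iu_j\in[0,1]. \tag{4.2}
$$
Without the term in $B$, the increase could be $2$.

If $\|B\|\le\Lambda/2$, the objective is $(\Lambda/2)$-strongly concave. We then write $u^+(x,B)$ and $u^-(x,B)$ for the unique maximizers defining $F(x,B)$ and $F(-x,-B)$.

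**Lemma 1 (Coupled noise).** *Suppose that $\|B\|\le\Lambda/2$ and $q:=(\Lambda+2/\lambda)/(2T)\le1/2$.*

1. *Fix $i$. Let $y$ be $x$ without coordinate $i$, let $B'$ be $B$ without row and column $i$, and let $b=(B_{ij})_{j\ne i}$. With $m^\pm=\langle b,u^\pm(y,B')\rangle$,*
$$
f_B(x)\le\frac{f_{B'}(y)}{2T}\exp\Big\{-\lambda\big(x_i-m^+-T-\tfrac\Lambda2\big)_+-\lambda\big(m^--x_i-T-\tfrac\Lambda2\big)_+\Big\}.
$$
2. *For every symmetric $\tilde B$ with zero diagonal, of any norm,*
$$
\log Z(\tilde B)\le\log Z(B)+q\lambda\sum_{i<j}|\tilde B_{ij}-B_{ij}|.
$$
3. *If $x\sim f_B$, then $|u^+|^2+|u^-|^2\le16n/(\lambda\Lambda)$ with probability at least $1-e^{-n}$.*

### 4.2. Releasing the degrees privately

Fix an integer $K\ge6$ and let $n\ge3K$. Split the nodes into $K$ fixed blocks whose sizes differ by at most one. Write $i\nsim j$ if $i$ and $j$ lie in different blocks, and call such a pair a *cross pair*. Let $\mathcal G^\times$ be the set of graphs all of whose edges are cross pairs.

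Given a pilot $\tilde\beta$, put $\tilde p_{ij}=p(\tilde\beta_i+\tilde\beta_j)$ and $\tilde N=n\max_{i\ne j}\tilde p_{ij}$. Set
$$
R=\sqrt{\tilde N\log n}+\frac{\log n+4K^2}{\varepsilon},\qquad T=\frac RK,\qquad\Lambda=\frac R{K^2},\qquad\lambda=\Big(1-\frac3K\Big)\varepsilon.
$$
Since $\lambda R\ge2K^2$, these choices give
$$
q=\frac1{2K}+\frac K{\lambda R}\le\frac1K. \tag{4.3}
$$

For $G\in\mathcal G^\times$, let $B(G)$ have entries $A_{ij}-\tilde p_{ij}$ on cross pairs and zero elsewhere. Define
$$
\mathcal G_0=\{G\in\mathcal G^\times:\|B(G)\|\le\Lambda/2\},\qquad D(G)=\operatorname{dist}(G,\mathcal G^\times\setminus\mathcal G_0),
$$
$$
\gamma(G)=p\Big(\frac{\varepsilon(D(G)-1)}K\Big),\qquad Z^*(G)=\max_{G'\in\mathcal G^\times}Z(B(G'))\,e^{-\varepsilon\operatorname{dist}(G,G')/K}.
$$
If $\mathcal G_0=\mathcal G^\times$, set $\gamma=1$.

> **Algorithm 2.** *Input:* $G\in\mathcal G^\times$ and a pilot $\tilde\beta$. *Output:* noisy degrees, or the symbol $\perp$.
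> 1. With probability $1-\gamma(G)Z(B(G))/Z^*(G)$, return $\perp$.
> 2. Otherwise draw $x\sim f_{B(G)}$ and return $z=d(G)-x$.

Step 2 is an exponential mechanism (McSherry and Talwar, 2007), and the factor $\gamma$ follows the propose-test-release idea of Dwork and Lei (2009). The generic analysis of the exponential mechanism loses a factor of two in $\varepsilon$. So does the general theorem of Borgs et al. (2018) for extending a private mechanism beyond a set such as $\mathcal G_0$. Either loss would cancel the gain from (4.2). Part 2 of Lemma 1 lets us avoid both.

> **Algorithm 3.** *Input:* a graph $G$, a budget $\varepsilon$ and an integer $K$. *Output:* an estimate $\hat\beta$.
> 1. Run Algorithm 1 with budget $\varepsilon/2$ on the subgraph induced by each block. Collect the results in $\tilde\beta$.
> 2. Run Algorithm 2 on the graph $G^\times$ of cross edges of $G$.
> 3. For each $i$, let $\bar\beta_i$ solve $\sum_{j\nsim i}p(\bar\beta_i+\tilde\beta_j)=z_i$. If there is no solution, or Step 2 returned $\perp$, put $\bar\beta_i=\tilde\beta_i$.
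> 4. Run Algorithm 1 on $G$ with budget $\varepsilon/K$ to obtain $\check\beta$.
> 5. With $\tilde v_i=\sum_{j\nsim i}\tilde p_{ij}(1-\tilde p_{ij})$, let $\hat\beta_i$ be the point of $[\bar\beta_i-4T/\tilde v_i,\ \bar\beta_i+4T/\tilde v_i]$ nearest to $\check\beta_i$.

Steps 4 and 5 are needed only for asymptotic normality. The algorithm does not require knowledge of the sparsity level.

**Theorem 1 (Privacy).** *For all $\varepsilon>0$, $K\ge6$ and $n\ge3K$, Algorithm 3 is $\varepsilon$-private on the set of all graphs on $n$ nodes.*

Synthetic graphs drawn from $\mathbb P_{\hat\beta}$ inherit this guarantee.

### 4.3. Asymptotic properties of the private estimate

**Theorem 2 (Uniform error).** *Assume (2.1) and let $\eta\in(0,1)$. There is $K_0=K_0(L,a,\eta)$ such that, for every fixed $K\ge K_0$, Algorithm 3 satisfies*
$$
\sup_{\beta\in\Theta_n}\mathbb P_\beta\big(\|\hat\beta-\beta\|_\infty>(1+\eta)r_\varepsilon(\beta)\big)=o(n^{-a}).
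$$

The matching lower bound allows the estimator to know $\beta$ to within a constant multiple of the error. It also allows a small $\delta$.

**Theorem 3 (Optimality).** *Assume (2.1), with $\varepsilon=\infty$ permitted, and let $\eta\in(0,1)$. Let $\beta^0\in\Theta_n$ be any sequence of parameters and put $r_*=r_\varepsilon(\beta^0)$. For any sequence of $(\varepsilon,\delta)$-edge differentially private estimators with $\delta\le n^{-a-3}$, let*
$$
P_n=\sup_{\|\beta-\beta^0\|_\infty\le4r_*}\mathbb P_\beta\big(\|\hat\beta-\beta\|_\infty>(1-\eta)r_*\big).
$$
*Then $P_n\to1$ if $a=0$, and $n^aP_n\to\infty$ if $a>0$.*

In the setting of (1.1), the answer is explicit.

**Corollary 1.** *Let $a>0$ and $n\varepsilon/\log n\to\infty$, and put $\rho=\cosh L\,\sqrt{8(1+a)\log n/n}$. Consider the radii $r$ for which some $\varepsilon$-private estimator satisfies*
$$
\sup_{\|\beta\|_\infty\le L}\mathbb P_\beta(\|\hat\beta-\beta\|_\infty>r)\le n^{-a}.
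$$
*Their infimum is $(1+o(1))\rho$ when $\varepsilon\ge\rho$, and $(1+o(1))(\rho^2+\varepsilon^2)/(2\varepsilon)$ when $\varepsilon<\rho$.*

**Remarks.**

1. Letting $K$ grow sufficiently slowly replaces $1+\eta$ by $1+o(1)$ in Theorem 2.
2. The case $\varepsilon=\infty$ identifies $r_\infty$ as the optimal nonprivate error. Privacy is therefore asymptotically free if and only if $\liminf\varepsilon/r_\infty\ge1$.
3. The exponent $v_iI_\varepsilon(r)$ is that of a Gaussian variable of variance $v_i$ plus Laplace noise of scale $1/\varepsilon$, evaluated at $v_ir$. In this sense all $n$ parameters are estimated as if each had the whole budget to itself.

The gain in uniform error does not sacrifice the limit law of individual coordinates.

**Theorem 4 (Asymptotic normality).** *Under the conditions of Theorem 2, suppose also that $\varepsilon\sqrt N\to\infty$. For every fixed $k$ and every sequence $\beta\in\Theta_n$, the vector $(\sqrt{v_i}(\hat\beta_i-\beta_i))_{i\le k}$ converges in distribution to a standard normal vector.*

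## 5. Comparison with the Laplace mechanism

Karwa and Slavković (2016) de-noise the Laplace release by projection. Other authors solve the moment equations directly or add a ridge penalty. The next result applies to all such choices.

**Theorem 5 (Limit of post-processing).** *Assume (2.1), and let $z$ be the release in Step 1 of Algorithm 1 with budget $\varepsilon$. For every estimator computed from $z$ and independent randomness, the conclusion of Theorem 3 holds with $r_*=r_{\varepsilon/2}(\beta^0)$.*

The table gives the resulting asymptotic errors as multiples of $r_\infty$.

| $\varepsilon/r_\infty$ | $2$ | $1$ | $1/2$ | $1/4$ |
|---|---|---|---|---|
| Algorithm 3 (optimal) | $1$ | $1$ | $5/4$ | $17/8$ |
| Lower bound for the Laplace release | $1$ | $5/4$ | $17/8$ | $65/16$ |

The ratio of the two rows tends to $2$ as $\varepsilon/r_\infty\to0$.

## 6. Conclusions and future work

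We have found the exact first-order cost of edge privacy for uniform estimation in the β-model. It depends only on the ratio of $\varepsilon$ to the nonprivate error, and it cannot in general be attained by de-noising the Laplace release.

The result is statistical and asymptotic. We make no claim about performance on small networks, and we do not give a polynomial-time implementation. On $\mathcal G_0$ the noise density is log-concave, and its potential is computed by two concave quadratic programs. However, $D$ and $Z^*$ are defined by optimization over graphs. Whether an efficient $\varepsilon$-private algorithm attains $r_\varepsilon$ is left open.

It would also be useful to treat parameters of unbounded spread, and the boundary case $N\min(\varepsilon,1)\asymp\log n$.

## 7. Proofs

Constants $c,C$ depend only on $L$ and $a$, while $C_K$ may also depend on $K$. Asymptotic statements are for fixed $K$ and $\eta$. Besides standard concentration inequalities, we use two published results.

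- **Prékopa (1973).** If $g(x,w)$ is jointly log-concave, then $\int g(x,w)\,dx$ is log-concave in $w$.
- **Lei and Rinaldo (2015, Theorem 5.2).** Suppose a graph has independent edges, $n\max p_{ij}\le\Delta$, and $\Delta\ge c_0\log n$. For every $M>0$, with probability at least $1-n^{-M}$,
$$
\|A-\mathbb EA\|\le C(M,c_0)\sqrt\Delta. \tag{7.1}
$$

### 7.1. Proof of Lemma 1

*Part 1.* Maximizing first over the coordinates other than $i$ gives
$$
F(x,B)=\max_{0\le s\le1}\Big\{s(x_i-T)-\frac\Lambda2s^2+F(y-sb,B')\Big\}.
$$
Since $\|B'\|\le\Lambda/2$, the function $F(\cdot,B')$ is the conjugate of a $(\Lambda/2)$-strongly convex function. It is therefore convex, with $(2/\Lambda)$-Lipschitz gradient $u^+(\cdot,B')$. Using $|b|\le\|B\|\le\Lambda/2$, we get
$$
0\le F(y-sb,B')-F(y,B')+sm^+\le s^2|b|^2/\Lambda\le\Lambda s^2/4.
$$
Hence
$$
\big(x_i-m^+-T-\tfrac\Lambda2\big)_+\le F(x,B)-F(y,B')\le(x_i-m^+-T)_+. \tag{7.2}
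$$
The same argument applied to $(-x,-B)$ gives
$$
\big(m^--x_i-T-\tfrac\Lambda2\big)_+\le F(-x,-B)-F(-y,-B')\le(m^--x_i-T)_+. \tag{7.3}
$$
Both differences vanish when $x_i$ lies in the possibly empty interval $J(y)=[m^--T,\ m^++T]$.

Now $m^+-m^-=\langle b,\nabla_yH(y,B')\rangle$. This has mean zero under $f_{B'}$, because $e^{-\lambda H(\cdot,B')}$ is an integrable $C^1$ function with integrable gradient. Integrating over $x_i\in J(y)$ only, we obtain
$$
\frac{Z(B)}{Z(B')}\ge\int(2T+m^+-m^-)_+\,f_{B'}(y)\,dy\ge2T.
$$
Together with the lower bounds in (7.2) and (7.3), this proves Part 1.

*Part 2.* If $x_i\in J(y)$, the vectors $u^\pm(y,B')$, extended by zero in coordinate $i$, attain the two maxima in dimension $n$. By uniqueness, $u_i^+(x,B)=u_i^-(x,B)=0$. Part 1 gives
$$
\int 1\{x_i\notin J(y)\}f_B(x)\,dx\le\frac{2(\Lambda/2+1/\lambda)}{2T}=q.
$$
Regard $(B_{ij})_{i<j}$ as the free variables. The function $H$ is Lipschitz in them, uniformly in $x$. It is differentiable at $B$ because the maximizers are unique. By dominated convergence,
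$$
\Big|\frac{\partial\log Z(B)}{\partial B_{ij}}\Big|=\lambda\Big|\int(u_i^+u_j^+-u_i^-u_j^-)f_B(x)\,dx\Big|\le q\lambda.
$$
The function $F$ is a maximum of affine functions of $(x,B)$, so $H$ is jointly convex on the whole space. By Prékopa's theorem, $\log Z$ is concave. It lies below its tangent plane at $B$, which is the claim.

*Part 3.* For $u\in[0,1]^n$ we have $0\le\frac12u^\top Bu+\frac\Lambda2|u|^2\le\Lambda\sum_iu_i$. Therefore
$$
\sum_i(|x_i|-T-\Lambda)_+\le H(x,B)\le\sum_i(|x_i|-T)_+,
$$
and
$$
\int e^{\lambda H/2}f_B\le\Big(\frac{2T+2\Lambda+4/\lambda}{2T}\Big)^n=(1+2q)^n\le e^n.
$$
By Markov's inequality, $\lambda H\le4n$ with probability at least $1-e^{-n}$. The objective in (4.1) vanishes at $u=0$, so strong concavity gives $H\ge\frac\Lambda4(|u^+|^2+|u^-|^2)$. ∎

### 7.2. Proof of Theorem 1

Fix any pilot. We first show that Algorithm 2 is $\varepsilon_1$-private, where $\varepsilon_1=(1-1/K)\varepsilon$. On $\mathbb R^n$ its output has density
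$$
\frac{\gamma(G)}{Z^*(G)}\exp\{-\lambda H(d(G)-z,B(G))\}. \tag{7.4}
$$
By (4.2), adding an edge raises $F(d-z,B)$ by an amount in $[0,1]$, and lowers $F(z-d,-B)$ by an amount in $[0,1]$. So $H$ changes by at most $1$.

By their definitions, $\log\gamma$ and $\log Z^*$ each change by at most $\varepsilon/K$. The logarithm of (7.4) thus changes by at most $\lambda+2\varepsilon/K=\varepsilon_1$. The same bound holds for the logarithm of its total mass
$$
m(G)=\gamma(G)Z(B(G))/Z^*(G)\le\gamma(G).
$$

It remains to compare the probabilities $1-m(G)$ and $1-m(G')$ of $\perp$ for neighbors $G,G'$. Part 2 of Lemma 1 and (4.3) give
$$
Z^*(G)=Z(B(G))\qquad\text{for }G\in\mathcal G_0. \tag{7.5}
$$
If both graphs lie in $\mathcal G_0$, the two probabilities are $1-\gamma(G)$ and $1-\gamma(G')$. They are both zero or within a factor $e^{\varepsilon/K}$, since $\log(1-p)$ is $1$-Lipschitz.

Otherwise $D\le1$ at both graphs, and we may assume $m(G)\le m(G')\le1/2$. As $t(1-t)$ increases on $[0,1/2]$,
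$$
1\le\frac{1-m(G)}{1-m(G')}\le\frac{m(G')}{m(G)}\le e^{\varepsilon_1}.
$$

Now consider Algorithm 3. A cross edge affects only Steps 2 and 4, with total loss $\varepsilon_1+\varepsilon/K=\varepsilon$. An edge inside a block does not affect Step 2 once the pilot is given. Its total loss is at most $\varepsilon/2+\varepsilon/K\le\varepsilon$. Steps 3 and 5 are post-processing. ∎

### 7.3. Proof of Theorem 2

We begin with a routine bound for Algorithm 1.

**Lemma 2.** *Assume (2.1) and let $\beta\in\Theta_n$. Run Algorithm 1, with budget at least $\varepsilon/K$, on the subgraph induced by a fixed set of $m\ge n/(2K)$ nodes. With probability $1-O(n^{-a-1})$, the equations have a solution, and its error $h$ satisfies*
$$
\|h\|_\infty\le C_KR_0/N,\qquad|h|\le C_K\sqrt n\,(\sqrt N+\varepsilon^{-1})/N.
$$

*Proof.* All quantities refer to the subgraph. If $\|h\|_\infty\le1$, the mean value theorem gives $\mu(\beta+h)-\mu(\beta)=Wh$, where
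$$
(Wh)_i=\sum_{j\ne i}w_{ij}(h_i+h_j),\qquad w_{ij}=w_{ji}\asymp N/n.
$$
For any such $W$ and any vector $g$,
$$
g^\top Wg=\sum_{i<j}w_{ij}(g_i+g_j)^2\ge c(N/n)(m-2)|g|^2.
$$
Thus $|g|\le C_K|Wg|/N$, and so $\|g\|_1\le C_Kn\|Wg\|_\infty/N$. Row $i$ gives $|g_i|\sum_{j\ne i}w_{ij}\le\|Wg\|_\infty+C(N/n)\|g\|_1$. Altogether,
$$
|g|\le C_K|Wg|/N,\qquad\|g\|_\infty\le C_K\|Wg\|_\infty/N. \tag{7.6}
$$

The map $\mu$ is injective and open, being the gradient of a function with positive definite Hessian. By (7.6), it sends the boundary of the cube $\beta+[-1,1]^m$ to sup-distance at least $N/C_K$ from $\mu(\beta)$. By connectedness, the image of the cube contains the open sup-norm ball of that radius about $\mu(\beta)$.

With probability $1-O(n^{-a-1})$,
$$
\|d-\mu\|_\infty\le C\sqrt{N\log n},\quad|d-\mu|\le C\sqrt{nN},\quad\|\zeta\|_\infty\le\frac{C_K\log n}\varepsilon,\quad|\zeta|\le\frac{C_K\sqrt n}\varepsilon.
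$$
The first bound is Bernstein's inequality, and the second follows from (7.1). The last two follow from $\mathbb P(|\zeta_i|\ge t)\le2e^{-\varepsilon t/(2K)}$, by a union bound and by Rosenthal's inequality for $\sum_i\varepsilon^2\zeta_i^2$. Since $R_0=o(N)$, the vector $z$ lies in the ball above, and (7.6) completes the proof. ∎

Put $S=R_0/\sqrt{\log n}$, so that $S\ge\sqrt N+\varepsilon^{-1}$. Let $\mu_i^\times$ and $v_i^\times$ be the sums of $p_{ij}$ and $v_{ij}$ over $j\nsim i$. Then $(1-C/K)v_i\le v_i^\times\le v_i$.

*Step 1: The pilot.* By Lemma 2, outside an event of probability $O(n^{-a-1})$,
$$
\|\tilde\beta-\beta\|_\infty\le C_KR_0/N=o(1),\qquad|\tilde\beta-\beta|\le C_K\sqrt n\,S/N. \tag{7.7}
$$
Condition on such a pilot for the rest of the proof. The cross edges keep their original law.

For large $n$ we have $cR_0\le R\le CR_0$, with constants free of $K$, and $\tilde v_i=(1+o(1))v_i^\times$. Moreover, $|\tilde p_{ij}-p_{ij}|\le C(N/n)(|\tilde\beta_i-\beta_i|+|\tilde\beta_j-\beta_j|)$. Hence
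$$
\sum_{i\ne j}(\tilde p_{ij}-p_{ij})^2\le C_KS^2,\qquad\max_i\sum_{j\ne i}(\tilde p_{ij}-p_{ij})^2\le C_KR_0^2/n. \tag{7.8}
$$

*Step 2: The output is rarely $\perp$.* Write $B=B(G^\times)$. By (7.1) and (7.8), with probability $1-O(n^{-a-1})$,
$$
\|B\|\le C_KS\le\Lambda/4.
$$
Changing $k$ edges changes $B$ by at most $\sqrt{2k}$ in Frobenius norm. On this event, therefore, $D(G^\times)\ge\Lambda^2/32$.

We have $\varepsilon\Lambda^2\ge K^{-4}R\log n$ and $R\to\infty$. So $1-\gamma(G^\times)$ is smaller than any power of $1/n$. Let $\mathcal A$ be the event that $G^\times\in\mathcal G_0$ and Algorithm 2 returns a vector. By (7.5), $\mathbb P(\mathcal A^c)=O(n^{-a-1})$.

*Step 3: The tail of one noisy degree.* We claim that, whenever $0<\theta\le\lambda$ and $\theta R_0=O(\log n)$,
$$
\mathbb P\big(\mathcal A,\ |z_i-\mu_i^\times|>t\big)\le\frac2{\theta T}\exp\Big\{-\theta(t-2T-C_KS)+(1+o(1))\frac{\theta^2v_i}2\Big\}. \tag{7.9}
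$$
Such a $\theta$ tends to zero, since $\log n/R_0\le\sqrt{\log n/N}$. The proof leaves out node $i$, in the spirit of Chen et al. (2019).

Let $\xi_{ij}=A_{ij}-p_{ij}$ and $\xi_i=\sum_{j\nsim i}\xi_{ij}$, so that $z_i-\mu_i^\times=\xi_i-x_i$. For $G^\times\in\mathcal G_0$, Part 1 of Lemma 1 and $\Lambda/2\le T$ give
$$
f_B(x)\le\frac{f_{B'}(y)}{2T}e^{-\theta(x_i-m^+-2T)}.
$$
Integrating over $x_i>t+\xi_i$ yields
$$
\mathbb P\big(\mathcal A,\ z_i-\mu_i^\times<-t\mid G^\times\big)\le\frac{e^{-\theta(t-2T)}}{2\theta T}\int e^{\theta(m^+-\xi_i)}f_{B'}(y)\,dy. \tag{7.10}
$$
The left side vanishes off $\mathcal G_0$. Hence (7.10) holds whenever $\|B'\|\le\Lambda/2$, whatever the edges at $i$ are, and other values of $B'$ contribute nothing.

Fix such a $B'$ and put $w=u^+(y,B')$. Neither $w$ nor $f_{B'}$ depends on the cross edges at $i$, and
$$
m^+-\xi_i=-\sum_{j\nsim i}(1-w_j)\xi_{ij}+\sum_{j\nsim i}(p_{ij}-\tilde p_{ij})w_j. \tag{7.11}
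$$
We have $0\le1-w_j\le1$ and $\mathbb Ee^{s\xi_{ij}}\le\exp(s^2e^{|s|}v_{ij}/2)$. Averaging over the edges at $i$, the first sum therefore contributes a factor of at most $\exp(\theta^2e^\theta v_i/2)$, for every $y$.

By (7.8), the second sum is at most $C_KR_0|w|/\sqrt n$ in absolute value. This is always at most $C_KR_0$. Since $\lambda\Lambda\ge(\log n)/(2K^2)$, Part 3 of Lemma 1 shows that it is at most $C_KS$ outside a set of $f_{B'}$-probability $e^{-(n-1)}$. The second sum thus contributes a factor of at most
$$
e^{C_K\theta S}+e^{-(n-1)+C_K\theta R_0}\le2e^{C_K\theta S}.
$$
This bounds the lower tail by half the right side of (7.9). The upper tail is treated in the same way, with $\xi_i-m^-$ in place of $m^+-\xi_i$.

*Step 4: From degrees to parameters.* Take
$$
r=(1+\eta/2)r_\varepsilon,\qquad t=v_ir,\qquad\theta=(1-3/K)\min(r,\varepsilon).
$$
Then $\theta\le\lambda$. Also $\theta r\asymp I_\varepsilon(r)\asymp\tau$, so $\theta R_0\asymp\log n$ by (2.2). Concavity in $\theta$ and convexity of $I_\varepsilon$ give
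$$
\theta r-\theta^2/2\ge(1-3/K)I_\varepsilon(r)\ge(1-3/K)(1+\eta/2)\tau.
$$
Furthermore, $\theta T\asymp(\log n)/K$ and $\theta S=o(\log n)$. If $K\ge K_0(L,a,\eta)$ and $n$ is large, the right side of (7.9) is therefore at most $e^{-v_i\tau}n^{-c\eta}$. Summing over $i$ and using $\sum_ie^{-v_i\tau}=n^{-a}$, we find that with probability $1-o(n^{-a})$, the event $\mathcal A$ holds and
$$
|z_i-\mu_i^\times|\le v_ir\quad\text{for all }i.
$$

By (7.7), $(N/n)\|\tilde\beta-\beta\|_1\le C_KS$. So, uniformly in $i$ and for $s=o(1)$,
$$
\sum_{j\nsim i}p(\beta_i+s+\tilde\beta_j)=\mu_i^\times+(1+o(1))sv_i^\times+O(C_KS). \tag{7.12}
$$
The left side is continuous and increasing in $s$, and $S=o(Nr)$. Hence the equation for $\bar\beta_i$ has a solution, and $|\bar\beta_i-\beta_i|\le(1+C/K)r$. Finally,
$$
|\hat\beta_i-\bar\beta_i|\le4T/\tilde v_i\le Cr_\varepsilon/K.
$$
After increasing $K_0$ if necessary, $\|\hat\beta-\beta\|_\infty\le(1+\eta)r_\varepsilon$. ∎

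### 7.4. Proofs of Theorem 3 and Corollary 1

Sampling limits the curvature of a log posterior, and privacy limits its slope. The next lemma combines the two limits.

**Lemma 3.** *Let $g$ be a positive $C^2$ probability density on an interval containing $[t_0-r',t_0+r']$, and let $0<r<r'$. Suppose that $(\log g)''\ge-v$ with $v>0$. For $\theta\in(0,\infty]$, put $\omega=\int(|g'|-v\theta g)_+$. Then the mass $P$ of $g$ outside $[t_0-r,t_0+r]$ satisfies*
$$
P\ge\frac{r'-r}{2r'}e^{-vI_\theta(r')}-r'\omega.
$$

*Proof.* Let $t^*$ maximize $g$ on $[t_0-r,t_0+r]$, so that $g(t^*)\ge(1-P)/(2r)$. By reflection we may assume $t^*\ge t_0$, and then $g'(t^*)\ge0$.

At $t^*+s$ with $s\ge0$, the curvature bound gives $g'\ge-vsg$. Consequently, at that point,
$$
g'\ge-v\min(s,\theta)\,g-(|g'|-v\theta g)_+.
$$
Multiplying by $e^{vI_\theta(s)}$ and integrating gives $g(t^*+s)\ge g(t^*)e^{-vI_\theta(s)}-\omega$. Every point of $[t_0+r,t_0+r']$ has $0\le s\le r'$, so
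$$
P\ge(r'-r)\Big(\frac{1-P}{2r}e^{-vI_\theta(r')}-\omega\Big).
$$
Solve for $P$ and use $2r+(r'-r)\le2r'$. ∎

*Proof of Theorem 3.* Give $\beta$ the uniform prior on the cube $\beta^0+[-4r_*,4r_*]^n$. Write $v_i^0=v_i(\beta^0)$ and $\tau=\tau(\beta^0)$. Let $\bar v_i$ be the maximum of $v_i$ on the cube. Since $r_*\to0$, we have $\bar v_i=(1+o(1))v_i^0$ uniformly in $i$.

Let $Y$ be the output of the mechanism, with density $Q(y\mid G)$ relative to a common dominating measure. Put
$$
\ell(\beta,y)=\sum_G\mathbb P_\beta(G)\,Q(y\mid G),\qquad\partial_i=\partial/\partial\beta_i.
$$
If $\ell(\cdot,y)$ is positive at one parameter, it is positive at all of them. We consider only such $y$.

*Curvature.* The function $\log\ell$ is a convex function of $\beta$ minus $\sum_{i<j}\log(1+e^{\beta_i+\beta_j})$. Hence $\partial_i^2\log\ell\ge-\bar v_i$ on the cube.

*Slope.* Let $\ell^0_{ij}$ and $\ell^1_{ij}$ be the densities of $Y$ given $A_{ij}=0$ and $A_{ij}=1$. Then $\partial_i\ell=\sum_{j\ne i}v_{ij}(\ell_{ij}^1-\ell_{ij}^0)$. Since $\ell\ge\min(\ell_{ij}^0,\ell_{ij}^1)$,
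$$
|\ell^1_{ij}-\ell^0_{ij}|\le(e^\varepsilon-1)\ell+(\ell^1_{ij}-e^\varepsilon\ell^0_{ij})_++(\ell^0_{ij}-e^\varepsilon\ell^1_{ij})_+.
$$
By privacy, each of the last two terms integrates to at most $\delta$. With $\theta=e^\varepsilon-1$, we obtain
$$
\mathbb E_\beta\big(|\partial_i\log\ell|-\theta\bar v_i\big)_+\le n^{-a-2}. \tag{7.13}
$$
For $\varepsilon=\infty$ this holds trivially with $\theta=\infty$.

Put $r=(1-\eta)r_*$ and $r'=(1-\eta/2)r_*$. We have $\min(s,e^\varepsilon-1)\le e^s\min(s,\varepsilon)$ and $I_\varepsilon(r')\le(1-\eta/2)\tau$. So, for large $n$,
$$
\bar v_iI_\theta(r')\le(1-\eta/4)v_i^0\tau. \tag{7.14}
$$
The rest of the proof uses only the curvature bound, (7.13) and (7.14).

*Combining the coordinates.* Set $\pi_i=(\eta/4)e^{-(1-\eta/4)v_i^0\tau}$. By (2.2),
$$
\Sigma:=\sum_i\pi_i\ge(\eta/4)\,n^{-a+c\eta}.
$$
Say that coordinate $i$ is *missed* if $|\hat\beta_i-\beta_i|>r$. Let $J(Y)=\{i:|\hat\beta_i-\beta_i^0|\le3r_*\}$. Apply Lemma 3 to the density of $\beta_i$ given $(Y,\beta_{-i})$, with $t_0=\hat\beta_i$. Since $r'\le1$, it gives
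$$
\mathbb P(i\text{ is missed}\mid Y,\beta_{-i})\ge\pi_i1\{i\in J(Y)\}-\omega_i,
$$
where $\omega_i\ge0$ and $\mathbb E\omega_i\le n^{-a-2}$ by (7.13).

The event that none of $1,\dots,i-1$ is missed is determined by $(Y,\beta_{-i})$. Induction on $i$ therefore gives
$$
\mathbb P(\text{no miss}\mid Y)\le e^{-X}+\sum_i\mathbb E(\omega_i\mid Y),\qquad X=\sum_{i\in J(Y)}\pi_i.
$$
Let $U=\sum_i\pi_i1\{|\beta_i-\beta_i^0|\le2r_*\}$. If nothing is missed, then $X\ge U$. Splitting according to whether $X\ge\Sigma/4$,
$$
\begin{aligned}
\mathbb P(\text{some miss})&\ge(1-e^{-\Sigma/4})\,\mathbb P(X\ge\Sigma/4)+\mathbb P(X<\Sigma/4\le U)-n^{-a-1}\\
&\ge(1-e^{-\Sigma/4})\,\mathbb P(U\ge\Sigma/4)-n^{-a-1}.
\end{aligned}
$$
The indicators in $U$ are independent fair coins. By symmetry and Chebyshev's inequality,
$$
\mathbb P(U\ge\Sigma/4)\ge\max\{1/2,\ 1-4/\Sigma\}.
$$
If $a=0$, then $\Sigma\to\infty$ and the miss probability tends to one. If $a>0$, then $n^a$ times the miss probability tends to infinity. The supremum $P_n$ is at least this prior average. ∎

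*Proof of Corollary 1.* If $\|\beta\|_\infty\le L$, then $v_i\ge(n-1)/(4\cosh^2L)$, so $r_\infty(\beta)\le(1+o(1))\rho$. The radius $r_\varepsilon$ increases with $r_\infty$. By convexity of $I_\varepsilon$, multiplying $r_\infty$ by $1+s$ with $s\ge0$ multiplies $r_\varepsilon$ by at most $(1+s)^2$. Theorem 2 now gives the upper bound.

For the lower bound, apply Theorem 3 at $\beta^0=(L',\dots,L')$ with $0<L'<L$. Its cube eventually lies in $[-L,L]^n$, and $r_\infty(\beta^0)\sim\rho\cosh L'/\cosh L$. Let $L'\uparrow L$ and $\eta\downarrow0$. ∎

### 7.5. Proof of Theorem 4

We first treat $h=\check\beta-\beta$ by the usual linearization. By Lemma 2 and $\varepsilon\sqrt N\to\infty$, we have $\|h\|_\infty=o_P(1)$ and $|h|^2=O_P(n/N)$. With probability tending to one, Taylor's theorem gives
$$
d+\zeta-\mu=Vh+e,\qquad|e_i|\le C\big(Nh_i^2+(N/n)|h|^2\big).
$$
In particular, $\|e\|_1=O_P(n)$.

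Fix $i$, and let $g$ solve $Vg=(v_{ij}1\{j\ne i\})_j$. By (7.6), $\|g\|_\infty\le C_K/n$. Thus $\langle g,d+\zeta-\mu\rangle$ has mean zero and variance $O(N/n)$, and
$$
\sum_{j\ne i}v_{ij}h_j=\langle g,d+\zeta-\mu-e\rangle=O_P(1).
$$
It follows that
$$
d_i-\mu_i+\zeta_i=(1+o_P(1))v_ih_i+O_P(1).
$$
Here $\zeta_i=o_P(\sqrt N)$. The first $k$ degrees are independent once the $\binom k2$ pairs they share are removed. Lindeberg's theorem now gives the stated limit for $\check\beta$.

It remains to show that $\hat\beta_i=\check\beta_i$ with probability tending to one. Apply (7.9) with $t=3T$ and $\theta=1/S$. This choice is admissible for large $n$, because $S\ge\varepsilon^{-1}\sqrt{\log n}$. It gives $\theta^2v_i=O(1)$ and $\theta T\to\infty$, so the bound tends to zero.

By (7.12), $|\bar\beta_i-\beta_i|\le(3+o(1))T/\tilde v_i$ with probability tending to one. Also $h_i=O_P(N^{-1/2})=o_P(T/\tilde v_i)$. Hence $\check\beta_i$ lies in the interval of Step 5 with probability tending to one. ∎

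### 7.6. Proof of Theorem 5

If $\varepsilon\ge2r_\infty(\beta^0)$, then $r_{\varepsilon/2}=r_\varepsilon$ and Theorem 3 applies. Passing to subsequences, we may therefore assume $\varepsilon<2r_\infty(\beta^0)\to0$.

Follow the proof of Theorem 3 with $r_*=r_{\varepsilon/2}(\beta^0)$ and $\theta=(1+\eta/8)\varepsilon/2$. Let $Y$ consist of $z$ and the estimator's random seed. The seed does not affect $\partial_i\log\ell$. Since $I_\theta\le(1+\eta/8)I_{\varepsilon/2}$, inequality (7.14) still holds. We need only verify (7.13).

Let $G^{+ij}$ and $G^{-ij}$ denote $G$ with the edge $ij$ present and absent. The formula for $\partial_i\ell$ gives $\partial_i\log\ell=\mathbb E_\beta(X_i\mid z)$, where
$$
X_i=\sum_{j\ne i}v_{ij}\,\frac{Q(z\mid G^{+ij})-Q(z\mid G^{-ij})}{Q(z\mid G)}.
$$
Here $Q(z\mid G)\propto e^{-\varepsilon\|z-d\|_1/2}$. Each fraction therefore equals $\frac\varepsilon2(s+s')+O(\varepsilon^2)$, where the signs $s,s'\in\{-1,1\}$ come from coordinates $i$ and $j$. The sign $s'$ equals $\operatorname{sgn}\zeta_j$ unless $\zeta_j=0$. Thus
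$$
|X_i|\le\frac\varepsilon2\Big(v_i+\Big|\sum_{j\ne i}v_{ij}\operatorname{sgn}\zeta_j\Big|+\sum_{j\ne i}v_{ij}1\{\zeta_j=0\}\Big)+C\varepsilon^2v_i.
$$
The $\zeta_j$ are independent and symmetric, $\mathbb P(\zeta_j=0)\le\varepsilon\to0$, and $v_{ij}\asymp v_i/n$. By Hoeffding's inequality, $|X_i|\le\theta v_i$ outside an event of probability $3e^{-c\eta^2n}$. Also $|X_i|\le Cn$ always. By Jensen's inequality,
$$
\mathbb E_\beta\big(|\partial_i\log\ell|-\theta\bar v_i\big)_+\le\mathbb E_\beta\big(|X_i|-\theta v_i\big)_+\le Cne^{-c\eta^2n}.
$$
This is at most $n^{-a-2}$ for large $n$, which proves (7.13). ∎
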